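\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\A{\mathcal A}
\def\cS{\mathcal S}
\def\Z{\mathcal Z}
\def\D{\mathcal D}
\def\K{\mathbb K}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\Large\bf Sharp Last-Iterate Complexity of the Augmented Lagrangian Method for Dynamic Optimal Transport on Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lin and Zhou proved that a proximal augmented Lagrangian method, applied to a second-order cone reformulation of dynamic optimal transport on a triangulated surface, converges for all marginals. General theory bounds the Karush--Kuhn--Tucker residual of its $l$-th iterate by $O(l^{-1/2})$. We show that on every mesh this residual is $O(1/l)$, uniformly over all marginals, with no acceleration, averaging or restart. No positivity, uniqueness, strict complementarity or error bound is assumed. At the price of a factor $\log l$, the constant is polynomial in the size of the discretization. We also prove a lower bound of order $1/l$, from every initial point, on every mesh that contains a small non-obtuse patch. On such meshes the worst-case order over the marginals is therefore exactly $1/l$.

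\medskip\noindent
{\bf MSC codes:} 49Q22, 65K10, 90C25, 90C60
\end{abstract}

\section{Introduction}

The dynamic optimal transport (DOT) problem of Benamou and Brenier \cite{BB} produces the quadratic Wasserstein distance and the displacement interpolation from one convex program. Lavenant, Claici, Chien and Solomon \cite{LCCS} discretized it on triangulated surfaces. Chen, Lin and Zhou \cite{CLZ} rewrote the discrete dual problem as a second-order cone program (SOCP) and solved it by a proximal augmented Lagrangian method (ALM) with inexpensive steps. Their main theorem states that the iterates converge to a Karush--Kuhn--Tucker (KKT) point for all marginals, all penalty parameters and all dual step lengths in $(0,2)$. It contains no rate. The present paper determines the worst-case rate of this algorithm.

\subsection{Related works}

The method belongs to the family of Chen, Li, Sun and Toh \cite{CLST}, which is closely related to the alternating direction method of multipliers (ADMM). The KKT residual of its last iterate is $O(l^{-1/2})$, and $o(l^{-1/2})$ on each fixed instance. This is the guarantee recorded for DOT on flat domains in \cite[Section 5.2]{CLZflat}. As a bound over a class of problems, the order $l^{-1/2}$ is optimal for the proximal point method \cite{GY} and for ADMM \cite{CSYZZ}.

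The order $1/l$ is known for other sequences. Ergodic averages attain it for the objective value and for feasibility; see \cite{DLX} for a recent DOT solver. Halpern-type modifications of ADMM attain it for the KKT residual \cite{SYZZ}. For unmodified iterations, H\"older error bounds give sublinear rates \cite{BLT} and metric subregularity gives local linear rates \cite{DLY}. Such results treat one instance at a time, and their constants depend on the conditioning of its solution set. Slow phases caused by nearby instances are studied in \cite{KY}. In linear programming, network structure gives polynomial constants for a restarted primal--dual method \cite{Hinder}. The discretization error is a separate question, treated in \cite{Lav,IL}.

\subsection{Motivation and obstacles}

A transport solver is typically run on one mesh with many pairs of marginals. These often vanish, or nearly vanish, on large regions, so one wants a guarantee that does not depend on them. Error bounds are poorly suited to this purpose. Section~\ref{sec:lower} shows that any estimate of order $o(1/l)$ must have a constant that is unbounded over the marginals. The feasible set is also not polyhedral, so the arguments of linear programming do not apply.

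The hard instances of \cite{GY,CSYZZ} are rotations through a small angle. We show that the iteration for DOT cannot rotate slowly without losing energy. A cone with a large multiplier damps every motion of its own block. A cone with a small multiplier exerts too little force to turn the trajectory. The blocks consist of differences along the edges of a graph, so this alternative holds with polynomial constants.

\subsection{Contributions}

Let $n$ be the number of cones. Let $\Theta$ be the size of the discretization and of the algorithmic input, defined in \eqref{eq:Theta}. Neither depends on the marginals.

\paragraph{Upper bound}
Theorem~\ref{thm:upper} gives an absolute constant $C$ such that, for every $l\ge1$, the KKT residual of the $l$-th iterate is at most
\[
\Theta^{C}\,\frac{\min\{\log(l+2),\,2^n\}}{l}.
\]
The same bound holds for the stopping criterion of \cite{CLZ}, for the error in the transport cost and for the mean-square error of the velocity field. The number of iterations needed for accuracy $\eps$ thus drops from order $\eps^{-2}$ to order $\eps^{-1}$.

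\paragraph{Lower bound}
Theorem~\ref{thm:lower} shows that the supremum of the residual over the marginals is at least a positive multiple of $1/l$. This holds from any initial point, under a local condition on the mesh.

\paragraph{Technique}
The main step is a three-point inequality for the iteration (Proposition~\ref{prop:three}). The use of three points to measure how far a monotone operator is from a gradient goes back to Baillon and Haddad \cite{BH}. Separating variables by a gap in their magnitudes is in the spirit of Tardos \cite{Tardos}.

\subsection{Organization}

Section~\ref{sec:pre} recalls the problem and the algorithm. Section~\ref{sec:anal} proves estimates on the discretized problem, and Section~\ref{sec:diss} studies the dissipation of the iteration. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:con} concludes, and the appendix proves a lemma on Gram matrices.

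\section{Notation and preliminaries}\label{sec:pre}

\subsection{The discretized problem}

Consider a triangular mesh in $\R^3$ with vertex set $V$, triangle set $T$ and connected edge graph. Let $T_v\neq\emptyset$ be the set of triangles containing $v$. Write $|f|$ for the area of $f\in T$, and put $|v|=\frac13\sum_{f\in T_v}|f|$. For $\gamma\in\R^V$, let $\nabla_f\gamma$ be the gradient on $f$ of its piecewise affine interpolant. The hat function at $v$ is $h_v$.

Fix $N\ge1$, and let $I=\{\frac12,\frac32,\dots,N-\frac12\}\times V$ and $n=|I|$. A potential is an array $\varphi=(\varphi_{k,v})$ with $k=0,\dots,N$ and $v\in V$. Its discrete gradient $\A\varphi=(\A_t\varphi;\A_s\varphi)$ is given by
\[
(\A_t\varphi)_{k,v}=N(\varphi_{k+\frac12,v}-\varphi_{k-\frac12,v})\quad((k,v)\in I),
\qquad
(\A_s\varphi)_{k,f}=\nabla_f\varphi_k\quad(0\le k\le N).
\]
The variables $q=(A;B)$ and $\alpha=(\alpha_1;\alpha_2)$ have the same shape as $\A\varphi$. In $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, an entry or block attached to a vertex has weight $|v|/N$, and one attached to a triangle has weight $|f|/N$. Adjoints refer to these inner products. We write $w_i=|v|/N$ for $i=(k,v)\in I$. On a single block we use the Euclidean dot product and norm $|\cdot|$.

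For $i=(k,v)\in I$, define
\[
G_iB=\Big(\sqrt{\tfrac{|f|}{3|v|}}\,B_{k\pm\frac12,f}\Big)_{f\in T_v,\,\pm},
\qquad
g_i(q)=A_i+\tfrac14|G_iB|^2 .
\]
A \emph{pair of marginals} consists of $\mu_0,\mu_N\in\R_+^V$ with $\sum_v|v|\mu_{0,v}=\sum_v|v|\mu_{N,v}=1$. It determines a vector $c$ by
$\langle c,\varphi\rangle=\sum_v|v|(\mu_{0,v}\varphi_{0,v}-\mu_{N,v}\varphi_{N,v})$.
The discretized dual DOT problem is
\begin{equation}\label{eq:dot}
\opt=\min_\varphi\{\langle c,\varphi\rangle\mid g(\A\varphi)\le0\}.
\end{equation}
The number $-2\opt$ is the discrete squared Wasserstein distance, and a Lagrange multiplier $\rho\in\R_+^I$ is the interpolating density. Adding a constant to $\varphi$ changes nothing. We let $\Phi$ be the space of potentials whose entries sum to zero.

\subsection{The SOCP reformulation and the algorithm}

Let $K_i=\{(z_0;\bar z)\mid z_0\ge|\bar z|\}\subset\R^{2+6|T_v|}$ and $\K=\prod_{i\in I}K_i$. Put
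\[
(\cS q)_i=(-A_i;\,G_iB;\,A_i),\qquad d_i=(1;0;1),\qquad \Z=\cS\A .
\]
Then $g(q)\le0$ if and only if $\cS q+d\in\K$. The $i$-th block of $\Z\varphi$ is written $\Z_i\varphi$. The SOCP minimizes $\langle c,\varphi\rangle$ subject to $\A\varphi=q$, $z=\cS q+d$ and $z\in\K$. Its KKT system, in the unknown $W=(\varphi,z,q,\alpha,\beta)$, is
\begin{equation}\label{eq:kkt}
\A\varphi=q,\quad z=\cS q+d,\quad c+\A^*\alpha=0,\quad \alpha+\cS^*\beta=0,\quad \K\ni z\perp\beta\in\K .
\end{equation}
Our $z$ and $\beta$ are the vectors $\mathcal Tz$ and $\mathcal T\beta$ of \cite{CLZ}. The map $\mathcal T$ is an isometry for the weighted norms \cite[Section 5.1]{CLZ}, so this is only a change of coordinates. Let
\[
\mathfrak L_\sigma=\langle c,\varphi\rangle+\langle\alpha,\A\varphi-q\rangle+\langle\beta,z-\cS q-d\rangle
+\tfrac\sigma2\|\A\varphi-q\|^2+\tfrac\sigma2\|z-\cS q-d\|^2 .
\]
Given $\sigma>0$, $\tau\in(0,2)$ and $(q^0,\alpha^0,\beta^0)$, Algorithm~1 of \cite{CLZ} generates $W^l=(\varphi^l,z^l,q^l,\alpha^l,\beta^l)$, $l\ge1$, by
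\begin{equation}\label{eq:alg}
\begin{aligned}
(\varphi^{l+1},z^{l+1})&=\argmin_{\varphi\in\Phi,\ z\in\K}\mathfrak L_\sigma(\varphi,z,q^l;\alpha^l,\beta^l),\\
q^{l+1}&=\argmin_q\mathfrak L_\sigma(\varphi^{l+1},z^{l+1},q;\alpha^l,\beta^l),\\
\alpha^{l+1}&=\alpha^l+\tau\sigma(\A\varphi^{l+1}-q^{l+1}),\\
\beta^{l+1}&=\beta^l+\tau\sigma(z^{l+1}-\cS q^{l+1}-d).
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorems 3.1, 4.5 and 5.1]{CLZ}}]\label{thm:CLZ}
System \eqref{eq:kkt} has a solution with $\varphi\in\Phi$. For every solution, $\varphi$ solves \eqref{eq:dot} and $\alpha_1$ is a Lagrange multiplier. The sequence $\{W^l\}$ converges to such a solution.
\end{theorem}

\subsection{Size and residuals}

The size of the input is
\begin{equation}\label{eq:Theta}
\Theta=\max\Big\{2,\ N,\ |T|,\ \max_{f}\operatorname{diam}f,\ \max_f\tfrac1{|f|},\ \sigma,\ \tfrac1\sigma,\ \tfrac1\tau,\ \tfrac1{2-\tau},\ \|(q^0,\alpha^0,\beta^0)\|\Big\}.
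\end{equation}
We write $X\lesssim Y$ if $X\le\Theta^CY$ for an absolute constant $C$. In Sections~\ref{sec:anal}--\ref{sec:upper}, $O(Y)$ denotes a quantity of norm $\lesssim Y$.

Every altitude of a triangle is at least $2\Theta^{-2}$. Hence all dimensions, all weights and their reciprocals, and the norms of $\A$, $\cS$, $d$ and $c$ are $\lesssim1$. Connectedness of the mesh gives $\|\varphi\|\lesssim\|\A\varphi\|$ on $\Phi$.

With $\Pi_\K$ the projection onto $\K$, the KKT residuals of the SOCP and of \eqref{eq:dot} are
\begin{align*}
\Res(W)&=\|\A\varphi-q\|+\|z-\cS q-d\|+\|c+\A^*\alpha\|+\|\alpha+\cS^*\beta\|+\|z-\Pi_\K(z-\beta)\|,\\
\eta(W)&=\|\A\varphi-q\|+\|c+\A^*\alpha\|+\|\min\{\alpha_1,-g(q)\}\|+\|\alpha-g'(q)^*\alpha_1\|.
\end{align*}
The stopping criterion $\eta_{\rm dot}$ of \cite[Section 6]{CLZ} is the maximum of the four terms of $\eta$, each divided by a normalizing factor. These factors are at least the mean triangle area. Thus $\eta_{\rm dot}\lesssim\eta\lesssim\eta_{\rm dot}$ whenever $\|W\|\lesssim1$.

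\section{Analysis of the discretized problem}\label{sec:anal}

The first result controls the kernels of all subfamilies of the blocks $\Z_i$ at once.

\begin{proposition}\label{prop:graph}
For every $J\subset I$ and every potential $\psi$ there is a potential $\psi'$ such that $\Z_i\psi'=\Z_i\psi$ for all $i\in J$ and $\|\psi'\|\lesssim\max_{i\in J}|\Z_i\psi|$. The maximum is zero if $J=\emptyset$.
\end{proposition}

\begin{proof}
Form a graph on $\{0,\dots,N\}\times V$ as follows. For each $i=(k,v)\in J$, join $(k-\frac12,v)$ to $(k+\frac12,v)$. At each of these two times, also join the endpoints of every edge of every triangle in $T_v$. The increment of $\psi$ along any of these edges is $\lesssim|\Z_i\psi|$.

Choose a root in each connected component. Let $\psi_0$ be constant on each component and equal to $\psi$ at its root. Then $\Z_i\psi_0=0$ for $i\in J$. Every node is joined to its root by a path with at most $(N+1)|V|$ edges, so $\psi'=\psi-\psi_0$ satisfies the bound.
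\end{proof}

Next we bound the solution set independently of the marginals.

\begin{proposition}\label{prop:bounded}
Every solution $W$ of \eqref{eq:kkt} with $\varphi\in\Phi$ satisfies $\|W\|\lesssim1$.
\end{proposition}

\begin{proof}
Let $E=-\sum_iw_iA_i=\sum_v|v|(\varphi_{0,v}-\varphi_{N,v})$. From $A_i\le-\frac14|G_iB|^2$ we get $E\ge0$, $\|A\|\lesssim E$ and $\|B\|^2\lesssim E$. By connectedness, each $\varphi_k$ differs from its area-weighted mean by $O(\sqrt E)$. The zero potential is feasible, so
\[
0\ge\langle c,\varphi\rangle=E\big/\textstyle\sum_v|v|+O(\sqrt E).
\]
Hence $E\lesssim1$, which bounds $q$, $\varphi$ and $z$.

For $\hat\varphi_{k,v}=-k/N$, every block of $\Z\hat\varphi+d$ equals $(2;0;0)$. By \eqref{eq:kkt}, $c=\Z^*\beta$ and $\langle\beta,z\rangle=0$. Therefore
\[
2\sum_iw_i(\beta_i)_0=\langle\beta,\Z\hat\varphi+d-z\rangle=\langle c,\hat\varphi-\varphi\rangle\lesssim1 .
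\]
Since $|\beta_i|\le\sqrt2(\beta_i)_0$, this bounds $\beta$ and $\alpha=-\cS^*\beta$.
\end{proof}

For a solution $\varphi^*$ of \eqref{eq:dot} with multiplier $\rho^*$, let
\[
\mathcal V(\varphi)=\tfrac14\sum_iw_i\rho_i^*\,|G_i\A_s(\varphi-\varphi^*)|^2 .
\]
This is half the mean-square error of the velocity field, weighted by the optimal density.

\begin{proposition}\label{prop:res}
Let $\|W\|\lesssim1$, and write $\eta=\eta(W)$.
\begin{enumerate}
\item[(a)] $\eta\lesssim\Res(W)$.
\item[(b)] $\langle c,\varphi-\hat\varphi\rangle\le O(\eta)$ for every feasible $\hat\varphi$ with $\|\hat\varphi\|\lesssim1$.
\item[(c)] Let $W^*$ solve \eqref{eq:kkt} for any pair of marginals, with cost vector $c^*$ possibly different from $c$, and let $\rho^*=\alpha_1^*$. Then $\langle c^*,\varphi-\varphi^*\rangle\ge\mathcal V(\varphi)-O(\eta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\varrho=\Res(W)$. Since $\eta\lesssim1$, we may assume that $\varrho$ is smaller than any fixed negative power of $\Theta$. Put
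\[
z'=\Pi_\K(z-\beta),\qquad\beta'=\beta+z'-z,\qquad\hat z=\cS q+d .
\]
Then $\K\ni z'\perp\beta'\in\K$, $z'=\hat z+O(\varrho)$ and $\beta'=\beta+O(\varrho)$. The first and last entries of $\hat z_i$ sum to $2$, so $|z_i'|\ge\frac12$. Let $R$ be the reflection $(z_0;\bar z)\mapsto(z_0;-\bar z)$. Complementarity gives
\[
\beta_i'=\tfrac12\rho_iRz_i',\qquad 0\le\rho_i\lesssim1,\qquad \min\{\rho_i,\tfrac14z_i'\cdot Rz_i'\}=0 .
\]
We have $\hat z_i\cdot R\hat z_i=-4g_i(q)$. Differentiating this identity in $q$ gives $-\cS^*(\frac12\rho_iR\hat z_i)_i=g'(q)^*\rho$. Hence $\alpha=g'(q)^*\rho+O(\varrho)$, and the first block of this relation is $\alpha_1=\rho+O(\varrho)$. The last two terms of $\eta$ are therefore $O(\varrho)$. The first two occur in $\Res$.

(b) Let $\rho=\max\{\alpha_1,0\}$ and $L(\psi)=\langle c,\psi\rangle+\langle\rho,g(\A\psi)\rangle$. The definition of $\eta$ gives
\[
g(\A\varphi)\le O(\eta),\qquad\langle\rho,g(\A\varphi)\rangle=O(\eta),\qquad\nabla L(\varphi)=O(\eta).
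\]
By convexity, $\langle c,\hat\varphi\rangle\ge L(\hat\varphi)\ge L(\varphi)-O(\eta)=\langle c,\varphi\rangle-O(\eta)$.

(c) The Lagrangian with data $(c^*,\rho^*)$ is quadratic and stationary at $\varphi^*$. Thus
\[
\langle c^*,\varphi\rangle+\langle\rho^*,g(\A\varphi)\rangle=\langle c^*,\varphi^*\rangle+\mathcal V(\varphi).
\]
Now use $g(\A\varphi)\le O(\eta)$ and $0\le\rho^*\lesssim1$, the latter from Proposition~\ref{prop:bounded}.
\end{proof}

\section{Dissipation of the iteration}\label{sec:diss}

\subsection{An energy identity}

Let $P$ be the orthogonal projector onto $\{(q,\cS q)\}$, and let $P^\perp$ be the complementary projector. We describe a state $(q,\alpha,\beta)$ of the algorithm by $x=(y,\nu,e)$, where
\[
y=(q,\cS q+d),\qquad\lambda=(\alpha,\beta),\qquad \nu=P^\perp\lambda/\sigma,\qquad e=P\lambda/\sigma .
\]
The difference of two values of $y$ lies in the range of $P$.

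Let $(\tilde\varphi,\tilde z)$ be the output of the first step of \eqref{eq:alg} at $x$. Put
\[
u=(\A\tilde\varphi,\tilde z),\qquad p=P(u-y),\qquad r=P^\perp(u-y),\qquad
\tilde\lambda=(\tilde\alpha,\tilde\beta)=\lambda+\sigma(u-y).
\]
The optimality conditions of that step are
\begin{equation}\label{eq:first}
c+\A^*\tilde\alpha=0,\qquad\K\ni\tilde z\perp\tilde\beta\in\K .
\end{equation}
The restriction to $\Phi$ adds no term, because $c+\A^*\tilde\alpha$ is orthogonal to the constants. The second step projects $u+\lambda/\sigma$ onto the affine space $\{(q,\cS q+d)\}$. One iteration is therefore the map
\begin{equation}\label{eq:Psi}
\Psi(y,\nu,e)=\big(y+p+e,\ \nu+\tau r,\ (1-\tau)e\big).
\end{equation}
Let $Fx=x-\Psi x$. On differences of states we use the inner product $\langle\cdot,\cdot\rangle_*$ with norm
\[
\|(y,\nu,e)\|_*^2=\|y\|^2+\tfrac1\tau\|\nu\|^2+\tfrac2{\tau(2-\tau)}\|e\|^2 .
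\]
This norm does not depend on $c$. By \eqref{eq:Psi}, each of $\|Fx\|_*$ and $\|p\|+\|r\|+\|e\|$ is $\lesssim$ the other.

The next identity is a two-trajectory form of the descent estimate used for such methods in \cite{CLST}.

\begin{proposition}\label{prop:energy}
For two states $x,x'$, let $\D(x,x')=\|x-x'\|_*^2-\|\Psi x-\Psi x'\|_*^2$. With $\Delta$ denoting differences between the two states,
\[
\D(x,x')=\tfrac2\sigma\big(\langle\tilde\beta,\tilde z'\rangle+\langle\tilde\beta',\tilde z\rangle\big)+\|\Delta p\|^2+(2-\tau)\|\Delta r\|^2+\|\Delta e\|^2 .
\]
In particular, $\Psi$ is nonexpansive and
\begin{equation}\label{eq:Dlower}
\langle\tilde\beta,\tilde z'\rangle+\langle\tilde\beta',\tilde z\rangle+\|Fx-Fx'\|_*^2\lesssim\D(x,x').
\end{equation}
\end{proposition}

\begin{proof}
In the next two displays every letter $y,\nu,e,p,r$ stands for a difference. By \eqref{eq:first},
\[
-\tfrac1\sigma\big(\langle\tilde\beta,\tilde z'\rangle+\langle\tilde\beta',\tilde z\rangle\big)
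=\tfrac1\sigma\langle\Delta u,\Delta\tilde\lambda\rangle
=\langle y+p,p+e\rangle+\langle r,\nu+r\rangle .
\]
By \eqref{eq:Psi}, the three parts of the squared norm change by
\[
2\langle y+p,p+e\rangle-\|p\|^2+\|e\|^2,\qquad
2\langle r,\nu+r\rangle-(2-\tau)\|r\|^2,\qquad-2\|e\|^2 .
\]
Adding them gives the identity. All terms on its right-hand side are nonnegative, because $\K$ is self-dual.
\end{proof}

Let $x^l$ be the iterates and $\eps_l=\|Fx^l\|_*$. By nonexpansiveness, $\eps_l$ is nonincreasing. A solution of \eqref{eq:kkt} with $\varphi\in\Phi$ gives a fixed point of $\Psi$. Proposition~\ref{prop:bounded} therefore shows that
\begin{equation}\label{eq:orbit}
\text{$x^l$, $W^l$ and the vectors $\tilde\varphi,\tilde z,\tilde\lambda$ at $x^l$ all have norm $\lesssim1$.}
\end{equation}

Write $y^+,\lambda^+$ for the values after one iteration from $x^l$. The vectors $u-y^+$, $\lambda^+-\tilde\lambda$ and $P\lambda^+$ are $O(\eps_l)$. Also $\|\alpha+\cS^*\beta\|\lesssim\|P\lambda\|$ for every $\lambda$. Together with \eqref{eq:first}, this gives
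\begin{equation}\label{eq:ResF}
\Res(W^{l+1})\lesssim\eps_l .
\end{equation}

\subsection{A three-point inequality}

We first quantify how a multiplier damps the motion of its block.

\begin{lemma}\label{lem:cone}
Let $z,z',\beta\in K_i$ with $\beta\ne0$, $\beta\cdot z=0$ and $|z|,|z'|\lesssim1$. Let $\ell$ be the sum of the first and last entries, and suppose that $\ell(z)$ and $\ell(z')$ equal $2+O(\eps)$. Then
\[
|z-z'|\lesssim\eps+\sqrt{\beta\cdot z'/|\beta|}.
\]
\end{lemma}

\begin{proof}
If $\ell(z)<1$, then $1\lesssim\eps$ and the claim is trivial. Otherwise $z\neq0$, so $z=z_0(1;\omega)$ and $\beta=\beta_0(1;-\omega)$ for a unit vector $\omega$. Write $z'=\kappa z+h$ with $\kappa=z_0'/z_0$. Then
\[
|h|^2=|\bar z'-z_0'\omega|^2\le2z_0'(z_0'-\omega\cdot\bar z')=2z_0'\,\beta\cdot z'/\beta_0 .
\]
Applying $\ell$ gives $|\kappa-1|\le|\ell(z')-\ell(z)|+|\ell(h)|\lesssim\eps+|h|$. The claim follows from $z'-z=(\kappa-1)z+h$.
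\end{proof}

\begin{proposition}\label{prop:three}
Let $x_0,x_1,x_2$ be any three iterates with $\|Fx_a\|_*\le\eps$ for $a=0,1,2$. Put $D=\sum_{a<b}\D(x_a,x_b)$ and $\delta=2^{-n-1}$. Then, for every $s\ge1$,
\[
|\langle Fx_1-Fx_0,\ x_2-x_0\rangle_*|\lesssim D+\eps^2\sqrt s+\sqrt{\eps D\,s^{-\delta}} .
\]
\end{proposition}

\begin{proof}
Write $\varphi_a,z_a,\beta_a$ for the vectors $\tilde\varphi,\tilde z,\tilde\beta$ at $x_a$. Let $\Delta_j$ denote the value at $x_j$ minus the value at $x_0$. Since $p$, $r$ and $e$ are $O(\eps)$,
\begin{equation}\label{eq:small}
z_a=\Z\varphi_a+d+O(\eps),\qquad P\tilde\lambda_a=O(\eps).
\end{equation}
By \eqref{eq:first} and \eqref{eq:Dlower}, $0\le\beta_{a,i}\cdot z_{b,i}\lesssim D$ for all $a,b,i$, and this product vanishes when $a=b$. Expanding the differences gives
\begin{equation}\label{eq:cross}
|\Delta_j\beta_i\cdot\Delta_kz_i|\lesssim D\qquad(j,k\in\{1,2\},\ i\in I).
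\end{equation}
For any potential $\chi$, the vector $(\A\chi,\Z\chi)$ lies in the range of $P$. Since $\A^*\Delta_j\tilde\alpha=0$,
\begin{equation}\label{eq:force}
\langle\Delta_j\beta,\Z\chi\rangle=\langle P\Delta_j\tilde\lambda,(\A\chi,\Z\chi)\rangle=O(\eps\|\chi\|).
\end{equation}

\emph{Step 1: reduction to the cones.}
We have $Fx=(-p-e,-\tau r,\tau e)$ and $\sigma(p+e)=P\tilde\lambda$. Moreover $\Delta r=P^\perp\Delta u$, $y=u+O(\eps)$ and $\sigma\nu=P^\perp\tilde\lambda+O(\eps)$. Hence
\begin{align*}
-\sigma\langle\Delta_1Fx,\Delta_2x\rangle_*
&=\langle P\Delta_1\tilde\lambda,\Delta_2u\rangle+\langle P^\perp\Delta_1u,\Delta_2\tilde\lambda\rangle+O(\eps^2)\\
&=\langle P\Delta_1\tilde\lambda,\Delta_2u\rangle-\langle P\Delta_2\tilde\lambda,\Delta_1u\rangle+\langle\Delta_1z,\Delta_2\beta\rangle+O(\eps^2).
\end{align*}
The third term is $O(D)$ by \eqref{eq:cross}. By \eqref{eq:small} and \eqref{eq:force},
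\[
\langle P\Delta_j\tilde\lambda,\Delta_ku\rangle=\langle\Delta_j\beta,\Z\Delta_k\varphi\rangle+O(\eps^2).
\]
By symmetry it suffices to bound $\Omega=\langle\Delta_1\beta,\Z\psi\rangle$, where $\psi=\Delta_2\varphi$.

\emph{Step 2: a gap between large and small multipliers.}
Let $m_i=\max_a|\beta_{a,i}|$ and $M=s^\delta$. Put $t_j=\eps M^{2^j-1}$ for $j=0,\dots,n+1$. For $j\le n$,
\begin{equation}\label{eq:levels}
\eps\le t_j\le\eps\sqrt s,\qquad t_j^2/t_{j+1}=\eps/M .
\end{equation}
There are $n$ numbers $m_i$ and $n+1$ disjoint open intervals $(t_j,t_{j+1})$. Fix $j$ such that this interval contains no $m_i$, and let $J=\{i\mid m_i\ge t_{j+1}\}$. Then $m_i\le t_j$ for $i\notin J$.

For $i\in J$, apply Lemma~\ref{lem:cone} with $(z,\beta)$ taken at a point where $m_i$ is attained, and with $z'$ taken at each of the other two points. Together with \eqref{eq:small}, this gives $|\Z_i\psi|\lesssim\eps+\sqrt{D/t_{j+1}}$. Proposition~\ref{prop:graph} provides $\psi'$ such that
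\[
\Z_i\psi'=\Z_i\psi\quad(i\in J),\qquad\|\psi'\|\lesssim\eps+\sqrt{D/t_{j+1}} .
\]

\emph{Step 3: the estimate.}
By the choice of $\psi'$,
\[
\Omega=\langle\Delta_1\beta,\Z\psi'\rangle+\sum_{i\notin J}w_i\,\Delta_1\beta_i\cdot\Z_i\psi-\sum_{i\notin J}w_i\,\Delta_1\beta_i\cdot\Z_i\psi' .
\]
The first term is $O(\eps\|\psi'\|)$ by \eqref{eq:force}. For $i\notin J$ we have $|\Delta_1\beta_i|\le2t_j$. So the second term is $O(D+t_j\eps)$ by \eqref{eq:small} and \eqref{eq:cross}, and the third is $O(t_j\|\psi'\|)$. Since $\eps\le t_j$,
\[
|\Omega|\lesssim D+t_j\eps+t_j\sqrt{D/t_{j+1}},
\]
and \eqref{eq:levels} completes the proof.
\end{proof}

\section{Iteration complexity of the proximal ALM}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every mesh, every $N$, every pair of marginals, every $\sigma>0$ and $\tau\in(0,2)$, and every initial point, the iterates \eqref{eq:alg} satisfy
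\[
\Res(W^l)+\eta(W^l)+|\langle c,\varphi^l\rangle-\opt|+\mathcal V(\varphi^l)
\ \le\ \Theta^C\,\frac{\min\{\log(l+2),\,2^n\}}{l}\qquad(l\ge1).
\]
Here $\mathcal V$ may be formed from any solution of \eqref{eq:kkt}.
\end{theorem}

In particular, for $\mathtt{Tol}\in(0,1)$ the test $\eta_{\rm dot}\le\mathtt{Tol}$ holds at every $l\ge\Theta^{C'}\mathtt{Tol}^{-1}\log(2+\mathtt{Tol}^{-1})$, where $C'$ is absolute. The proof bounds the time needed to halve the residual.

\begin{proposition}\label{prop:count}
Let $\eps>0$ and $\Lambda(\eps)=\min\{\log(2+1/\eps),2^n\}$. The number of indices $k$ with $\eps/2<\eps_k\le\eps$ is $\lesssim\Lambda(\eps)/\eps$.
\end{proposition}

\begin{proof}
Discard the initial iterates with $\eps_k>\eps$ and renumber the others from $0$. Then $v^k=x^k-x^{k+1}$ satisfies $\|v^k\|_*\le\eps$ for all $k$. Write $D(a,b,j)$ for the quantity $D$ of Proposition~\ref{prop:three} at $x^a,x^b,x^j$. Fix $k$ with $\eps_k>\eps/2$.

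\emph{Step 1: the trajectory turns at some scale.}
For $s=1,2,4,\dots$, define
\[
U_s=\frac1{s^2}\sum_{m=0}^{s-1}(x^{k+m}-x^{k+m+s})=\frac1{s^2}\sum_{m,m'=0}^{s-1}v^{k+m+m'} .
\]
Thus $U_s$ is the mean of $v^a$ under a probability $\pi_s$ on the integers in $[k,k+2s)$, whose weights are at most $1/s$. We have $U_1=v^k$ and $\|U_s\|_*\le\eps$. By \eqref{eq:orbit}, also $\|U_s\|_*\lesssim1/s$.

Apply Lemma~\ref{lem:gram} to the vectors $U_s/\eps$. It gives powers of two $s'<s$ and $s''\in\{s/2,s\}$ such that
\begin{equation}\label{eq:turn}
\eps^2\lesssim|\langle U_{s'}-U_s,U_{s''}\rangle_*| .
\end{equation}
The right-hand side is $\lesssim\eps/s$. Hence $s$ belongs to the set $\Sigma$ of powers of two not exceeding $\Theta^{C_0}/\eps$, for an absolute constant $C_0$.

Take independent random indices $a\sim\pi_{s'}$, $b\sim\pi_s$, and $j$ uniform on the integers in $[k,k+2s'')$. Let $\xi_j=1$ on the first half of that interval and $\xi_j=-1$ on the second. For every value of $a$,
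\[
U_{s''}=(2/s'')\,\mathbb E_j[\xi_j(x^j-x^a)].
\]
Also $U_{s'}-U_s=\mathbb E[v^a-v^b]$. So \eqref{eq:turn} implies
\begin{equation}\label{eq:turn2}
\eps^2s\lesssim\mathbb E\,|\langle v^b-v^a,x^j-x^a\rangle_*| .
\end{equation}

\emph{Step 2: turning forces dissipation.}
Let $\bar D=\mathbb E\,D(a,b,j)$ and $\ell_s=\eps s+s^{-\delta}$. We claim that
\begin{equation}\label{eq:cost}
\eps^3s^2\lesssim\ell_s\bar D .
\end{equation}
By \eqref{eq:turn2}, Proposition~\ref{prop:three} and Jensen's inequality,
\[
\eps^2s\le\Theta^{C_1}\Big(\bar D+\eps^2\sqrt s+\sqrt{\eps\bar Ds^{-\delta}}\Big)
\]
with $C_1$ absolute. Suppose first that $\sqrt s\ge2\Theta^{C_1}$. Then the middle term can be absorbed on the left. It follows that $\eps^2s\lesssim\bar D$ or $\eps^3s^2\lesssim s^{-\delta}\bar D$, and either inequality gives \eqref{eq:cost}.

Otherwise $s\lesssim1$. We have $\|x^j-x^a\|_*\le2\eps s$, and $\|v^b-v^a\|_*^2\lesssim D(a,b,j)$ by \eqref{eq:Dlower}. Then \eqref{eq:turn2} gives $\eps^2\lesssim\bar D$, and \eqref{eq:cost} follows from $\ell_s\ge\eps s$.

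\emph{Step 3: the total dissipation is limited.}
For $a\ge0$ and $s\in\Sigma$, set
\[
E_s(a)=\frac1{s^2}\sum_{\substack{b,j\ge0\\|b-a|,\,|j-a|<2s}}D(a,b,j),
\qquad
H(a)=\sum_{s\in\Sigma}\frac{\ell_s\,E_s(a)}{\eps^2s^2}.
\]
These functions do not depend on $k$. For each lag $m\ge0$, telescoping gives
\[
\sum_{a\ge0}\D(x^a,x^{a+m})\le\|x^0-x^m\|_*^2\le\eps^2m^2 .
\]
There are at most $16s^2$ pairs of offsets $(b-a,j-a)$. Each contributes three lags, all smaller than $4s$. Hence $\sum_aE_s(a)\le768\,\eps^2s^2$, and
\begin{equation}\label{eq:budget}
\sum_{a\ge0}H(a)\le768\sum_{s\in\Sigma}(\eps s+s^{-\delta})\lesssim\Lambda(\eps).
\end{equation}
For the last step, note that $\sum_{s\in\Sigma}\eps s\lesssim1$. The sum $\sum_{s\in\Sigma}s^{-\delta}$ is at most $|\Sigma|\lesssim\log(2+1/\eps)$, and also at most $(1-2^{-\delta})^{-1}\le2^{n+2}$.

Return to the index $k$ and its scales $s',s$. The laws of $b$ and $j$ have weights at most $1/s$, and that of $a$ has weights at most $1/s'$. Thus $\bar D\le\frac1{s'}\sum_{a=k}^{k+2s'-1}E_s(a)$, and \eqref{eq:cost} yields
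\begin{equation}\label{eq:interval}
\eps\cdot2s'\lesssim\sum_{a=k}^{k+2s'-1}H(a).
\end{equation}

The indices with $\eps_k>\eps/2$ form an initial segment, and each of them starts an interval satisfying \eqref{eq:interval}. Begin at $k=0$ and move repeatedly to the first index after the current interval. This covers the segment by disjoint intervals satisfying \eqref{eq:interval}. By \eqref{eq:budget}, their total length is $\lesssim\Lambda(\eps)/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $l\ge0$ and suppose that $\eps_l>1/(l+1)$. Each $k\le l$ satisfies $2^{j-1}\eps_l<\eps_k\le2^j\eps_l$ for some $j\ge0$. Apply Proposition~\ref{prop:count} with $\eps=2^j\eps_l$ and sum over $j$. Since $\Lambda$ is nonincreasing,
\[
l+1\lesssim\Lambda(\eps_l)/\eps_l\le\min\{\log(l+3),2^n\}/\eps_l .
\]
Thus $\eps_l\lesssim\min\{\log(l+3),2^n\}/(l+1)$. This bound is trivial when $\eps_l\le1/(l+1)$.

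The estimate for $\Res$ now follows from \eqref{eq:ResF}, and that for $\eta$ from \eqref{eq:orbit} and Proposition~\ref{prop:res}(a). Parts (b) and (c) of that proposition, with $\hat\varphi=\varphi^*$ and $c^*=c$, bound the other two terms.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

We impose the following local condition. It holds, for example, on every non-obtuse mesh whose edge graph has diameter at least three.

\medskip\noindent
{\bf (H)} There are vertices $v_\circ$ and $v_\star$ at graph distance at least three, such that no triangle containing $v_\circ$ or one of its neighbors is obtuse.
\medskip

The first step is to find marginals for which the optimal potential is not unique.

\begin{proposition}\label{prop:nonunique}
Assume {\rm(H)}. There is a pair of marginals, with cost vector $\bar c$, that has the following property. For every feasible $\varphi^*$ there are a cost vector $\hat c$ of another pair of marginals, and an optimal potential $\hat\varphi$ for $\bar c$, such that $\langle\hat c,\varphi^*-\hat\varphi\rangle>0$.
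\end{proposition}

\begin{proof}
Let $U$ consist of $v_\circ$ and its neighbors. Let $Y$ be the set of vertices at distance two from $v_\circ$, and put $I_U=\{(k,v)\in I\mid v\in U\}$. Let $\mu$ be the probability density that is constant on $U$ and zero elsewhere, and let $\bar\mu_f$ be its mean over the vertices of $f$. Define
\[
\mathfrak a(\gamma,\gamma')=\sum_f|f|\,\bar\mu_f\,\nabla_f\gamma\cdot\nabla_f\gamma' .
\]
This form involves only the values on $U\cup Y$. Put $\psi=h_{v_\circ}$, and define $\vartheta\in\R^V$ by $\sum_v|v|\vartheta_v\gamma_v=\mathfrak a(\psi,\gamma)$ for all $\gamma$. Then $\vartheta$ is supported in $U$ and has total mass zero. For small $|b|$, the vectors
\[
\mu_0=\mu-\tfrac b2\vartheta,\qquad\mu_N=\mu+\tfrac b2\vartheta
\]
form a pair of marginals. Let $c_b$ be its cost vector. In this proof, $O(\cdot)$ refers to $b\to0$.

\emph{Step 1: a reduced problem.}
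Keep only the constraints in $I_U$ and the values of $\varphi$ on $\{0,\dots,N\}\times(U\cup Y)$. Normalize $\varphi$ to vanish at time $0$ at one vertex of $Y$. Consider the equations $g_i(\A\varphi)=0$ for $i\in I_U$, together with stationarity:
\begin{equation}\label{eq:stat}
\langle c_b,\chi\rangle+\sum_{i\in I_U}w_i\rho_i(\A_t\chi)_i+\frac1N\sum_{k=0}^N\sum_f|f|\,\bar\rho_{k,f}\,\nabla_f\varphi_k\cdot\nabla_f\chi_k=0\quad\text{for all }\chi .
\end{equation}
Here $\bar\rho_{k,f}=\frac16\sum_{v\in f}(\rho_{k-\frac12,v}+\rho_{k+\frac12,v})$, and $\rho$ is zero outside $I_U$. If $\rho_{k,v}=\mu_v$, then $\bar\rho_{k,f}=\theta_k\bar\mu_f$, where $\theta_0=\theta_N=\frac12$ and $\theta_k=1$ otherwise.

At $b=0$ these equations are solved by $\varphi=0$ and $\rho_{k,v}=\mu_v$. The constraint gradients there are rows of $\A_t$, so they are linearly independent. The Hessian of the Lagrangian is $\frac1N\sum_k\theta_k\mathfrak a(\chi_k,\chi_k)$. It vanishes only if each $\chi_k$ is constant on $U\cup Y$, so it is positive definite on the normalized null space of the constraint gradients. The implicit function theorem gives a smooth branch $(\varphi(b),\rho(b))$ with $\rho(b)>0$ on $I_U$.

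The derivative of this branch at $b=0$ is $\dot\varphi_k=\psi$ and $\dot\rho_{k,v}=(\frac kN-\frac12)\vartheta_v$. Indeed, $\A_t\dot\varphi=0$, and the linearization of \eqref{eq:stat} holds by the summation formula
\[
\sum_{k=1/2}^{N-1/2}\big(\tfrac kN-\tfrac12\big)(\chi_{k+\frac12}-\chi_{k-\frac12})=\frac{\chi_0+\chi_N}2-\frac1N\sum_{k=0}^N\theta_k\chi_k .
\]
We may therefore write $\varphi_k(b)=b\psi+b^2\omega_k+O(b^3)$.

\emph{Step 2: the sign of the time derivative.}
The equations $g_i=0$ give $(\A_t\omega)_i=-\frac14|G_i\A_s\dot\varphi|^2$ for $i\in I_U$. Every vertex of $U$ lies in a triangle on which $\nabla\psi\ne0$. Hence $\A_t\omega\le-\kappa$ on $I_U$ for some $\kappa>0$.

Test \eqref{eq:stat} with the unit vector at $(k,v)$, where $v\in Y$. Its first two terms vanish, and $\nabla\psi=0$ on every triangle containing $v$. The coefficient of $b^2$ gives $\mathfrak a(\omega_k,h_v)=0$. So each time slice $\gamma$ of $\A_t\omega$ is the unique minimizer of $\mathfrak a(\gamma,\gamma)$ on $\R^{U\cup Y}$ with its given values on $U$.

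By (H) and the cotangent formula, $\mathfrak a(\gamma,\gamma)$ is a nonnegative combination of squared differences along edges. Replacing $\gamma$ by $\min\{\gamma,-\kappa\}$ does not increase it and preserves the values on $U$. By uniqueness, $\gamma\le-\kappa$ on $Y$ as well.

\emph{Step 3: two optimal extensions.}
For $b>0$, extend $\varphi(b)$ to $v\notin U\cup Y$ in two ways:
\[
\varphi^\pm_{k,v}=-b^2k/N\pm b^{3/2}.
\]
The constraints in $I_U$ are unchanged. If $v\notin U$, no triangle of $T_v$ contains $v_\circ$, so the gradients on these triangles are $O(b^{3/2})$. Hence
\[
g_{k,v}(\A\varphi^\pm)\le-\min\{\kappa,1\}b^2+O(b^3)<0\qquad(v\notin U)
\]
for small $b$. Both $\varphi^+$ and $\varphi^-$ are thus feasible, and they satisfy the KKT conditions of \eqref{eq:dot} with multiplier $\rho(b)$. They are optimal for $c_b$.

Transporting a unit point mass between $v_\star$ and $v_\circ$, in the two directions, gives the cost vectors
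\[
\langle c^+,\varphi\rangle=\varphi_{0,v_\star}-\varphi_{N,v_\circ},\qquad
\langle c^-,\varphi\rangle=\varphi_{0,v_\circ}-\varphi_{N,v_\star}.
\]
A feasible $\varphi^*$ is nonincreasing in time, so $\langle c^++c^-,\varphi^*\rangle\ge0$. On the other hand,
\[
\langle c^+,\varphi^-\rangle+\langle c^-,\varphi^+\rangle=-2b^{3/2}+O(b^2)<0
\]
for small $b$. Fix such a $b$ and put $\bar c=c_b$. Then $(\hat c,\hat\varphi)=(c^+,\varphi^-)$ or $(\hat c,\hat\varphi)=(c^-,\varphi^+)$ has the required property.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix a mesh satisfying {\rm(H)}, an integer $N\ge1$, parameters $\sigma>0$ and $\tau\in(0,2)$, and any initial point. There are constants $0<C_-\le C_+<\infty$ such that, for all sufficiently large $l$,
\[
\frac{C_-}l\le\sup_{\mu_0,\mu_N}\eta(W^l)\le\frac{C_+}l .
\]
The same statement holds for $\Res$ and for $\eta_{\rm dot}$.
\end{theorem}

\begin{proof}
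The upper bounds follow from Theorem~\ref{thm:upper}. Since $\eta\lesssim\Res$ and $\eta\lesssim\eta_{\rm dot}$ along the iterates, it suffices to prove the lower bound for $\eta$. Below, $C$ denotes constants independent of $l$ and of the weight $a$.

Write $\varphi^l(c)$ for the iterates with cost vector $c$ and the given initial point. The first step of \eqref{eq:alg} is affine in $c$, and the other steps do not involve $c$. Changing $c$ to $c'$ therefore moves $\Psi x$ by at most $C\|c-c'\|$. Since $\Psi$ is nonexpansive in a norm independent of $c$,
\begin{equation}\label{eq:shadow}
\|\varphi^l(c)-\varphi^l(c')\|\le Cl\|c-c'\| .
\end{equation}

Take $\bar c$ from Proposition~\ref{prop:nonunique}. By Theorem~\ref{thm:CLZ}, $\varphi^l(\bar c)$ converges to an optimal potential $\varphi^*$. Choose $\hat c$ and $\hat\varphi$ with $2\zeta:=\langle\hat c,\varphi^*-\hat\varphi\rangle>0$. For $a\in(0,1)$, the vector $c^a=(1-a)\bar c+a\hat c$ is the cost vector of a pair of marginals.

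Set $a=a_0/l$, where $a_0\in(0,1)$ is a small constant. By \eqref{eq:shadow}, $\varphi=\varphi^l(c^a)$ satisfies $\langle\hat c,\varphi-\hat\varphi\rangle\ge\zeta$ for all large $l$. Let $\eta$ be the residual of the $l$-th iterate for $c^a$.

Proposition~\ref{prop:res}(b) gives $\langle c^a,\varphi-\hat\varphi\rangle\le C\eta$. Since $\hat\varphi$ is optimal for $\bar c$, part (c) gives $\langle\bar c,\varphi-\hat\varphi\rangle\ge-C\eta$. Consequently
\[
a\zeta\le a\langle\hat c,\varphi-\hat\varphi\rangle=\langle c^a,\varphi-\hat\varphi\rangle-(1-a)\langle\bar c,\varphi-\hat\varphi\rangle\le2C\eta ,
\]
that is, $\eta\ge a_0\zeta/(2Cl)$.
\end{proof}

\section{Conclusions}\label{sec:con}

The proximal ALM of \cite{CLZ} attains the last-iterate order $1/l$ uniformly over all marginals, without any modification. Under (H) this order is exact.

The results have three limitations. The exponent $C$ in Theorem~\ref{thm:upper} is absolute, but we have not computed it and do not claim that it is small. The polynomial constant comes with a factor $\log l$, whereas the constant without that factor is exponential in $n$; we do not know whether a polynomial bound without the logarithm holds. Finally, as in the convergence theorem of \cite{CLZ}, the penalty parameter is fixed, so the adaptive rule used in their software is not covered.

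\appendix
\section{A lemma on Gram matrices}

\begin{lemma}\label{lem:gram}
Let $(u_j)_{j\ge0}$ be a sequence in a Euclidean space of dimension $m$, with $\|u_0\|>\frac12$ and $u_j\to0$. Then there are $i<j$ and $j'\in\{j-1,j\}$ such that
\[
|\langle u_i-u_j,u_{j'}\rangle|>\gamma:=\frac1{50(m+1)^2}.
\]
\end{lemma}

\begin{proof}
Suppose not. Taking $i=j-1$ and both values of $j'$ gives $\|u_{j-1}\|^2-\|u_j\|^2\le2\gamma$.

Let $h=\frac1{4(m+1)}$. For $a=1,\dots,m+1$, let $j_a$ be the first index with $\|u_{j_a}\|^2<ah$. Since $\|u_0\|^2>\frac14\ge ah$, we have $j_a\ge1$ and
\[
ah-2\gamma\le\|u_{j_a}\|^2<ah .
\]
If $a\le b$, then $j_b\le j_a$, so $\langle u_{j_b},u_{j_a}\rangle$ is within $\gamma$ of $\|u_{j_a}\|^2$. Every entry of the Gram matrix of $u_{j_1},\dots,u_{j_{m+1}}$ is therefore within $3\gamma$ of $h\min\{a,b\}$.

The inverse of the matrix $(\min\{a,b\})$ is tridiagonal, with absolute row sums at most $4$. Hence the least eigenvalue of the Gram matrix is at least $h/4-3\gamma(m+1)>0$. This gives $m+1$ linearly independent vectors in dimension $m$, a contradiction.
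\end{proof}

\end{document}
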